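# Exactly Decoupled Kalman Filtering with Drifting Sensor Bias and a Common Target Model: The Role of Track Termination Order

Claude

*Autonomous unpublished manuscript*

*Abstract*—Joint estimation of multiple target states and a drifting (Gauss–Markov) sensor bias is considered. The targets share a linear Gaussian model and are measured at every scan of their lives, but they start and end at arbitrary times with arbitrary initial covariances. We show that exact decoupling is then governed by the order in which the tracks end. Each ended track is drawn as a chord on the time axis. The number of variables that two groups of tracks must share is at most a constant times their minimum cut in this graph. This yields a decoupled Kalman filter whose branches form a chain and which reproduces the augmented state filter exactly. Suppose that at most $N$ tracks are active and that each ending track leaves at most $d<N$ younger ones active. The filter then needs $O(N(d+1)^2)$ operations per scan and $O(N(d+1))$ real registers. For regular models and almost all covariances, the cut is also a lower bound, and no exact filter with continuous or semialgebraic memory has a smaller worst-case order of storage. In this sense, last-in first-out tracks need linear memory and first-in first-out tracks need quadratic memory.

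## I. INTRODUCTION

A sensor bias enters the measurements of all targets, so it couples tracks that would otherwise be independent. The augmented state Kalman filter (ASKF) handles this coupling optimally, with cubic cost and quadratic storage in the number $N$ of targets.

For a constant bias, the cost can be reduced without loss. Friedland [2] separated the bias estimate from the state estimate, and Zeng [3] gave a joint tracking and registration algorithm of linear cost. Yi, Wan, and Li [1] assigned one branch to each target, connected the branches to a bias fusion center, and proved equivalence with the ASKF. One of their motivations is that tracks start and end at different times, which costs nothing in their structure. They also point out that their equivalence is lost when the bias varies in time.

In this paper, we ask how these two matters interact. *When the bias drifts, does the order in which tracks start and end decide whether exact decoupling is possible?* We answer this question for targets that share a linear model, with known data association and no missed detections.

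Earlier treatments of a random bias are either coupled across targets, approximate, or restricted to a symmetric population. The optimal two-stage filter [4] is exact, but its first stage carries the joint covariance of all the targets. The filters in [5] and [6] discard cross-correlations, and the one in [6] can be unstable. The closest exact result is that of Arabneydi and Aghdam [7], who split a coupled population into a weighted mean and deviations from it. Their population is fixed and has identically distributed initial states. Unequal start times or unequal initial covariances break this symmetry.

Our answer is a minimum-cut law for a graph built from the start and end times. It gives an exact filter of linear cost when tracks never end or end youngest first, although in general no fusion center of bounded dimension makes such tracks independent. For two families of schedules, which range from this case to first-in first-out turnover, we determine the optimal order of memory for regular models and almost all covariances. We also show that random terminations produce cuts of order $N$ within a single generation of tracks.

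Several tools are borrowed. The matrix operations are those of quasiseparable arithmetic [8], [9], which has been applied to distributed control with approximate order reduction [10]. What is new here is that the orders stay bounded without approximation. A time window is summarized by two state-sized vectors as in [11]. Generic ranks are related to disjoint paths in [12] and [13], where every edge has its own free parameter. The memory bound adapts the special harmonic functions of Curtis and Morrow [14].

Section II states the problem, and Section III describes the filter. Section IV proves the minimum-cut law and the equivalence with the ASKF. Section V treats typical schedules, and Section VI concludes.

## II. PROBLEM STATEMENT

### A. Notations

| Symbol | Meaning |
|---|---|
| $x_n,\ b,\ z_n$ | state of track $n$, bias, measurement of track $n$ |
| $S,\ B,\ M$ | dimensions of $x_n,\ b,\ z_n$ |
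| $\alpha_n,\ \omega_n$ | start and end times of track $n$, with $0\le\alpha_n<\omega_n\le\infty$ |
| $N$ | bound on the number of simultaneously active tracks |
| $\hat x^*,\ P^*$ | estimate and covariance of the ASKF |
| $\rho,\ \kappa$ | shared dimension and cut size of two groups of tracks |

Constants in $O(\cdot)$ depend only on $S$, $B$, $M$, and the integer $p$ below. Arithmetic is exact.

### B. System Model

Track $n$ is *active*, and is measured, at the scans $\alpha_n<k\le\omega_n$. The pairs $(\alpha_n,\omega_n)$ form the *schedule*, which is treated as given. The model is

$$x_n(k+1)=F(k)x_n(k)+v_n(k), \tag{1}$$

$$b(k+1)=F_b(k)b(k)+v_b(k), \tag{2}$$

$$z_n(k)=H(k)x_n(k)+G_n(k)b(k)+w_n(k), \tag{3}$$

$$x_n(\alpha_n)=\bar x_n+\Gamma_n b(\alpha_n)+\delta_n. \tag{4}$$

The noises $v_n,v_b,w_n$ are zero-mean, white, and Gaussian, with covariances $Q(k)\succeq0$, $Q_b(k)\succeq0$, and $R(k)\succ0$. Moreover, $\delta_n\sim\mathcal N(0,\Pi_n)$ with $\Pi_n\succ0$, and $b(0)$ is Gaussian with covariance $P_b(0)\succ0$. All these variables are independent. The matrices $F(k)$ and $F_b(k)$ are nonsingular. When all tracks start at time 0, (4) is the initial condition of [1].

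The matrices $F,Q,H,R$ are common to all tracks. The bias matrices satisfy

$$G_n(k)=\sum_{j=1}^{p}a_{nj}G^{(j)}(k) \tag{5}$$

with scalars $a_{nj}$. A common $G(k)$ gives $p=1$. Arbitrary time-invariant matrices $G_n$ give $p\le MB$.

The lower bounds concern *regular* models. In these, $G_n=G$ and $\Gamma_n=0$, the matrices $H(k)$ and $G(k)$ are nonzero for every $k$, and $Q,Q_b,R$ are constant. The matrices $F,F_b,H,G$ are otherwise arbitrary, so a constant-velocity transition with a random-walk bias is allowed. "Almost all covariances" refers to Lebesgue measure on positive definite matrices.

The active tracks are kept in a *list*, oldest first. After scan $k$, the tracks with $\omega_n=k$ are removed, last in the list first. The tracks with $\alpha_n=k$ are then appended.

### C. Augmented State Kalman Filter and Track Graph

The ASKF stacks $b$ and the active states in list order. Let $z,\mathbf H,\mathbf R$ be the stacked measurement, its matrix, and its noise covariance. With the prediction $\hat x^-,P^-$, the update is

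$$P^{*-1}=(P^-)^{-1}+\mathbf H^T\mathbf R^{-1}\mathbf H,\qquad \hat x^*=\hat x^-+P^*\mathbf H^T\mathbf R^{-1}(z-\mathbf H\hat x^-). \tag{6}$$

Split the tracks active at scan $K$ into two groups $\mathcal A$ and $\mathcal A'$. Their *shared dimension* $\rho$ is the rank of their cross-covariance block in $P^*(K|K)$.

Suppose that a jointly Gaussian vector $y$ makes the groups independent given the data. Their cross-covariance then equals that of their conditional means, which are affine in $y$. Hence $\rho\le\dim y$. For a constant bias, the lemma of [1] says that $y=b$ works, so that $\rho\le B$.

The *track graph* $\mathcal T_K$ has the vertices $0,\dots,K-1$. It has a *time edge* between consecutive vertices and a *chord* $\{\alpha_n,\omega_n\}$ for each track with $\omega_n<K$. The *cut size* $\kappa$ is the least number of vertices that meet every path from a start time of $\mathcal A$ to a start time of $\mathcal A'$. Single vertices count as paths. By Menger's theorem, $\kappa$ is also the largest number of vertex-disjoint such paths. It depends only on the schedule and the split.

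## III. PROPOSED CHAIN-DECOUPLED KALMAN FILTERING

### A. Algorithm Description

Fix an integer $1\le\sigma\le N$. Branch 0 holds the bias. Each of the branches $1,\dots,\ell$ holds at most $\sigma$ consecutive tracks of the list. A symmetric matrix $X$, partitioned accordingly, is stored in the *chain form*

$$X_{ii}=D_i,\qquad X_{ij}=U_iA_{i-1}\cdots A_{j+1}V_j\quad(i>j). \tag{7}$$

Branch $i$ stores $D_i,U_i,A_i,V_i$. The matrix $A_i$ has size $r_i\times r_{i-1}$, with $r_{-1}=r_\ell=0$. We call $r_i$ the *order* of the link between branches $i$ and $i+1$.

Four standard operations [8], [9] are used. Each passes messages only between neighboring branches. Appendix A verifies the last two.

*Multiplication.* By (7), the product of $X$ with a vector takes one forward and one backward recursion.

*Arrowhead addition.* An arrowhead matrix $Y$ vanishes outside its diagonal blocks and its block row and column 0. It has a chain form of order $B$, with $V_0=I$ and with $V_i=0$, $A_i=I$, $U_i=Y_{i0}$ for $i\ge1$. Two chain forms are added by adding the $D_i$, concatenating the $U_i$ and the $V_i$, and taking direct sums of the $A_i$.

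*Inversion.* For $X\succ0$, a forward sweep computes

$$\begin{aligned}\Delta_i&=D_i-U_i\Sigma_{i-1}U_i^T,\qquad \tilde V_i=(V_i-A_i\Sigma_{i-1}U_i^T)\Delta_i^{-1},\\ \Sigma_i&=A_i\Sigma_{i-1}A_i^T+\tilde V_i\Delta_i\tilde V_i^T,\qquad \tilde A_i=A_i-\tilde V_iU_i.\end{aligned} \tag{8}$$

A backward sweep then computes

$$\begin{aligned}\tilde D_i&=\Delta_i^{-1}+\tilde V_i^T\Lambda_i\tilde V_i,\qquad \tilde U_i=\tilde V_i^T\Lambda_i\tilde A_i-\Delta_i^{-1}U_i,\\ \Lambda_{i-1}&=U_i^T\Delta_i^{-1}U_i+\tilde A_i^T\Lambda_i\tilde A_i.\end{aligned} \tag{9}$$

Here $\Sigma_{-1}$ and $\Lambda_\ell$ are empty. The matrices with tildes are a chain form of $X^{-1}$ with the same orders.

*Reduction.* For $i=0,\dots,\ell-1$, take a rank factorization $[A_i,V_i]=C[A_i',V_i']$. Keep the primed matrices, and multiply $U_{i+1}$ and $A_{i+1}$ on the right by $C$. Then, for $i=\ell,\dots,1$, take a rank factorization $[U_i;A_i]=[U_i';A_i']C$, where the semicolon denotes vertical stacking. Keep the primed matrices, and multiply $A_{i-1}$ and $V_{i-1}$ on the left by $C$. This leaves $X$ unchanged and lowers each $r_i$ to the rank of the block $X_{>i,\le i}$.

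The filter starts with branch 0 alone and keeps its covariance in chain form. The cycle from scan $k$ to scan $k+1$ has five modules.

1) *Termination.* Delete the entries of the ending tracks from the estimate and from $D_i,U_i,V_i$.

2) *Initiation.* Place the new tracks in as few new branches as possible, with $\hat x_n=\bar x_n+\Gamma_n\hat b$. Invert the old covariance and pad it with zeros. Add the arrowhead matrix formed by the terms $[-\Gamma_n,I]^T\Pi_n^{-1}[-\Gamma_n,I]$, each placed in the rows and columns of $(b,x_n)$. Invert again.

3) *Prediction.* Let $\mathbf F_i,\mathbf Q_i$ be the block diagonal model matrices of branch $i$. Multiply its estimate by $\mathbf F_i$. Replace $D_i,U_i,V_i$ by $\mathbf F_iD_i\mathbf F_i^T+\mathbf Q_i$, $\mathbf F_iU_i$, $V_i\mathbf F_i^T$.

4) *Update.* Evaluate (6). The matrix $\mathbf H^T\mathbf R^{-1}\mathbf H$ is an arrowhead, and sums over the tracks are accumulated along the chain.

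5) *Reduction and regrouping.* Reduce the covariance. Merge adjacent track branches as long as some pair holds at most $\sigma$ tracks in total. Merging $i$ and $i+1$ gives $U=[U_i;U_{i+1}A_i]$, $A=A_{i+1}A_i$, and $V=[A_{i+1}V_i,V_{i+1}]$, and $D$ is read from (7).

No future start or end time is used.

### B. Computational Complexity

Regrouping keeps the number of branches at $O(N/\sigma)$. Within a cycle, the orders increase by at most $2B$. Table I gives the cost when the reduced orders are $O(\sigma)$. The difficulty is to show that they do not keep growing from scan to scan, which is done in the next section.

TABLE I. Cost of one cycle when the reduced orders are $O(\sigma)$

| | Operations | Storage |
|---|---|---|
| One branch | $O(\sigma^3)$ | $O(\sigma^2)$ |
| Proposed filter | $O(N\sigma^2)$ | $O(N\sigma)$ |
| ASKF | $O(N^3)$ | $O(N^2)$ |

## IV. PROOF OF EXACT DECOUPLING

### A. Minimum-Cut Law and Equivalence with the ASKF

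We first show that all the tracks passing through a time window couple it to the outside through the same few functions of the bias. A track *spans* the window $I=\{s+1,\dots,t\}$ if $\alpha_n\le s$ and $t\le\omega_n$. Let $b_I$ and $z_{n,I}$ stack the biases and the measurements of track $n$ in $I$.

***Lemma***: Suppose that $Q(k)\succ0$ for all $k$. There is a linear function $y_I$ of $b_I$, with at most $2pS$ components, such that every track spanning $I$ has a conditional density of the form

$$f\big(z_{n,I},x_n(t)\mid x_n(s),b_I\big)=\phi_n(z_{n,I},b_I)\;\psi_n\big(z_{n,I},x_n(s),x_n(t),y_I\big). \tag{10}$$

*Proof*: By (1), (3), and (5),

$$z_{n,I}=\Psi x_n(s)+\sum_ja_{nj}\mathbf G^{(j)}b_I+\varepsilon_n,\qquad x_n(t)=\Phi x_n(s)+\nu_n. \tag{11}$$

The Gaussian pair $(\varepsilon_n,\nu_n)$ is nondegenerate and is independent of $x_n(s)$ and $b_I$. Neither its covariance nor the matrices $\Psi,\Phi,\mathbf G^{(j)}$ depend on $n$.

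Let the rows of $T$ be a basis of the left null space of $[\Psi,\operatorname{Cov}(\varepsilon_n,\nu_n)]$. This space has codimension at most $2S$. Let the rows of $T'$ be a basis of its orthogonal complement for the inner product $\operatorname{Cov}(\varepsilon_n)$. Then $[T;T']$ is nonsingular, and $T\varepsilon_n$ is independent of $(T'\varepsilon_n,\nu_n)$.

The density therefore factors into that of $Tz_{n,I}$ and that of $(T'z_{n,I},x_n(t))$. The first factor does not involve $x_n(s)$, because $T\Psi=0$. The second involves the bias only through $y_I=(T'\mathbf G^{(j)}b_I)_{j\le p}$. ∎

**Theorem 1**: Under the model (1)–(5), for every schedule, every scan $K$, and every split of the active tracks,

$$\rho\le B+(B+2pS)\,\kappa. \tag{12}$$

The bound also holds when $b(K)$ is appended to the states of $\mathcal A$. Conversely, for a regular model and almost all $Q,Q_b,R,P_b(0),(\Pi_n)$, we have $\rho\ge\kappa$.

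*Proof*: The converse is proved in Appendix B. For (12) we may assume $Q,Q_b\succ0$, since $P^*$ is continuous in them and an upper bound on rank survives limits. Ignore the tracks with $\alpha_n\ge K$, and set $\omega_n=K$ for the active tracks.

1) *Coloring the times.* Take a cut $Z$ with $\kappa$ vertices. Call the times in $Z\cup\{K\}=\{t_1<\dots<t_{\kappa+1}\}$ gray. Color any other vertex red if its component in $\mathcal T_K-Z$ contains a start time of $\mathcal A$, and blue otherwise. No edge joins red to blue, and no start time of $\mathcal A'$ is red.

Define the windows $I_1=\{0,\dots,t_1\}$ and $I_i=\{t_{i-1}+1,\dots,t_i\}$ for $i\ge2$. The non-gray times of a window have a single color, which we give to the window. A window without such times is colored red.

2) *Coloring the tracks.* The tracks of $\mathcal A$ are red and those of $\mathcal A'$ are blue. An ended track is red if one of its endpoints is red, and blue otherwise. Each endpoint of a track is then gray or has the color of the track. Consequently, a track with a scan in a window of the opposite color spans that window, and the window is not $I_1$.

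3) *Factoring the posterior.* Let $y$ consist of $b(t_1),\dots,b(t_{\kappa+1})$ and $y_{I_2},\dots,y_{I_{\kappa+1}}$. Its dimension is at most the right side of (12). For each track, integrate out its states at the non-gray times of the opposite windows. The *red variables* are the biases at red times and the remaining states of red tracks. The blue variables are defined likewise.

With the data fixed, the joint density has three kinds of factors.

- The prior and transition densities of the bias each involve only one color and the gray biases.
- The same holds for the density of (4), and for the transition and measurement densities of a track in windows of its own color.
- A track contributes (10) in each opposite window that it spans. The factor $\phi_n$ involves only the color of the window and a gray bias. The factor $\psi_n$ involves only the color of the track and $y$.

The posterior density is thus a product $f_1(\text{red},y)f_2(\text{blue},y)$.

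4) *Conditioning.* The vector $y$ contains the gray biases. Each of its other components is a linear function of these and of variables of one color. Fixing $y$ therefore restricts the red and blue variables to a product of two affine spaces, on which their density is proportional to $f_1f_2$. They are independent given $y$ and the data. Since $b(K)$ is part of $y$, both upper bounds follow from Section II-C. ∎

A *list split* divides the list into an initial segment $\mathcal A$ and the remainder $\mathcal A'$.

**Theorem 2**: Under the model (1)–(5), the proposed filter gives the estimate of the ASKF and a chain form of its full covariance, for every schedule. If $\kappa\le\sigma$ for all list splits at all scans, the reduced orders never exceed $B+(B+2pS)\sigma$. The filter then needs $O(N\sigma^2)$ operations per scan and $O(N\sigma)$ storage, regardless of the elapsed time.

*Proof*: We use induction on the scan. Module 1 is Gaussian marginalization. Module 2 multiplies the density by the conditional densities of (4). Modules 3 and 4 are the prediction and update of the ASKF. Module 5 does not change the represented matrix. Every inverted matrix is positive definite, because $P_b(0),\Pi_n,R\succ0$ and $F,F_b$ are nonsingular. This proves the equivalence.

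After reduction, $r_i$ is the rank of the cross-covariance between $(b,x_{\mathcal A})$ and $x_{\mathcal A'}$ for a list split. Theorem 1 bounds this rank, and Table I gives the cost. ∎

### B. Discussions

The fusion center of [1] has to be given up. Let $N$ tracks start at distinct times and never end, and assign them alternately to $\mathcal A$ and $\mathcal A'$. Then $\kappa=\lfloor N/2\rfloor$. For a regular model and almost all covariances, any jointly Gaussian vector that makes all tracks independent therefore has dimension at least $\lfloor N/2\rfloor$. In contrast, every list split has $\kappa\le1$, so a chain of order $2B+2pS$ suffices.

The common model cannot simply be dropped. Take static scalar targets that start together, with $z_n(k)=h_n(k)x_n+b(k)+w_n(k)$ and $R=1$. In the limit of large bias covariances, their information matrix has the off-diagonal entries $-N^{-1}\sum_kh_m(k)h_n(k)$. These can be arbitrary after $N$ scans. A positive definite matrix and its inverse have off-diagonal blocks of equal rank, so $\rho=\lfloor N/2\rfloor$ can occur although $\kappa=1$.

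In particular, our bounds do not cover the target-dependent linearizations of an extended Kalman filter. The lower bounds concern exact filtering only, and rounding errors are not analyzed.

## V. RESULTS FOR TYPICAL SCHEDULES

### A. Ordered Terminations

We consider two families of schedules with at most $N$ active tracks.

- *Depth $d$*, where $0\le d<N$. Whenever a track is removed, at most $d$ tracks stand behind it in the list. Depth 0 is the last-in first-out order, and it includes the case without terminations. We set $\sigma=d+1$.
- *$g$ generations*, where $g\ge1$. All tracks have the same duration $\tau$, and the filter runs for at most $g\tau$ scans. This is a first-in first-out order. We set $\sigma=\min(2g,N)$.

For comparison, an *exact recursive filter with $\mu$ registers* is defined as follows. It knows the model and may know the whole schedule. It receives $(\bar x_n,\Pi_n)$ at time $\alpha_n$ and the measurements at their scans. It retains $\mu$ real numbers between inputs and outputs the ASKF estimates of the active tracks. Its register contents must be a continuous or a semialgebraic function of the past inputs. This includes all finite programs built from arithmetic, roots, and comparisons. No linear structure is assumed.

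**Theorem 3**: Under the model (1)–(5), on either family, the proposed filter is exact with $O(N\sigma^2)$ operations per scan and $O(N\sigma)$ registers. For a regular model and almost all $Q,Q_b,R,P_b(0)$, each family contains a schedule on which every exact recursive filter needs $\Omega(N\sigma)$ registers.

*Proof*: The lower bound is proved in Appendix C. By Theorem 2, it remains to show that $\kappa\le\sigma$ for a list split at a scan $K$. We may assume that both groups are nonempty. Let $j=|\mathcal A|$.

1) *Depth $d$.* If $|\mathcal A'|\le d$, the start times of $\mathcal A'$ form a small enough cut. Otherwise, process the removals and additions one at a time. Consider the last moment before scan $K$ at which the list has length $j+d$, and let it follow an event of time $t$.

From that moment to scan $K$, every removal starts from a length of at least $j+d+2$. It therefore leaves the first $j$ entries untouched, so these entries are $\mathcal A$. Let $Z$ consist of $t$ and the start times of the other $d$ entries at that moment.

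A chord with $\alpha_n<t<\omega_n$ belongs to one of those $d$ entries, so it has an endpoint in $Z$. Hence a path that avoids $Z$ and begins below $t$ stays below $t$. The start times of $\mathcal A$ are at most $t$, and those of $\mathcal A'$ are in $Z$ or above $t$. Thus $Z$ is a cut, and $\kappa\le d+1$.

2) *$g$ generations.* The active start times lie in $[K-\tau,K-1]$. Let $t$ be the first start time of $\mathcal A'$. Let $Z$ consist of the vertices congruent to $t$ or $K$ modulo $\tau$, so that $|Z|\le2g$.

Map each vertex to its representative modulo $\tau$ in $[K-\tau,K-1]$. A chord preserves the representative, and a time edge outside $Z$ changes it by one. A path that avoids $Z$ therefore cannot pass from representatives below $t$ to representatives above $t$. Thus $\kappa\le2g$. The bound $\kappa\le N$ is immediate. ∎

TABLE II. Consequences of Theorem 3, under its assumptions

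| Schedules | Operations of the proposed filter | Optimal worst-case memory |
|---|---|---|
| Last-in first-out | $O(N)$ | $\Theta(N)$ |
| Depth $d$ | $O(N(d+1)^2)$ | $\Theta(N(d+1))$ |
| Equal durations, $g\le N$ generations | $O(Ng^2)$ | $\Theta(Ng)$ |
| Equal durations, $g\ge N$ generations | $O(N^3)$ | $\Theta(N^2)$ |

### B. Random Terminations

With equal durations, the cuts of the list splits need order $N$ generations to reach order $N$. With random terminations, one generation is enough, however the tracks are arranged.

**Theorem 4**: Let one track start at each of the times $0,\dots,2N-1$. At each of the times $2N,\dots,3N-1$, let a uniformly chosen active track end. With probability at least $1-2e^{-N/20}$, every split of the $N$ survivors at scan $3N$ into groups of at least $N/3$ tracks has $\kappa>N/100$.

*Proof*: Put $c=1/100$. A split with $\kappa\le cN$ gives a coloring of the $3N$ vertices as in the proof of Theorem 1. With $s$ gray vertices there are at most $s+1$ monochromatic runs. The number of possible colorings is therefore at most

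$$\sum_{s\le cN}\binom{3N}{s}2^{s+1}\le2(6e/c)^{cN}.$$

Fix one coloring. If it arises from such a split, at least $N/3-cN\ge N/4$ survivors have red start times, and the same holds for blue. At every non-gray termination time, the list then contains at least $N/4$ tracks whose start has the opposite color, and none of them is chosen. The list has at most $2N$ entries, so this event has conditional probability at most $7/8$ given the past.

There are at least $(1-c)N$ non-gray termination times. The union bound gives a failure probability of at most $2(6e/c)^{cN}(7/8)^{(1-c)N}\le2e^{-N/20}$. ∎

A tree of maximum degree three with $N\ge2$ leaves has an edge with at least $N/3$ leaves on each side. On the event of Theorem 4, for a regular model and almost all covariances, every such fusion tree over the survivors therefore has a link of shared dimension greater than $N/100$.

## VI. CONCLUSIONS

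For targets with a common linear Gaussian model and no missed detections, a drifting bias does not by itself prevent exact decoupling. The shared dimension of two groups of tracks is bounded in terms of a minimum cut in the track graph. For regular models and almost all covariances, the two agree up to a constant factor.

A chain of branches reproduces the ASKF at linear cost when terminations occur among a bounded number of the youngest tracks. Under the assumptions of Theorem 3, its storage has the optimal order for every depth and every number of generations. Missed detections, finite-precision behavior, and the optimal number of operations remain to be studied.

## APPENDIX A. DERIVATION OF THE INVERSION AND THE REDUCTION

Let $\mathcal L$ be block unit lower triangular, with $\mathcal L_{ij}=U_iA_{i-1}\cdots A_{j+1}\tilde V_j$ for $i>j$. Let $\Delta$ be block diagonal with blocks $\Delta_i$. By the recursion for $\Sigma_i$, the matrix $\mathcal L\Delta\mathcal L^T$ has the diagonal blocks $\Delta_i+U_i\Sigma_{i-1}U_i^T$ and the lower blocks

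$$U_iA_{i-1}\cdots A_{j+1}\big(\tilde V_j\Delta_j+A_j\Sigma_{j-1}U_j^T\big).$$

By (8), these are the blocks of $X$. Inductively, the $\Delta_i$ are the successive Schur complements of $X$, so they are positive definite.

The matrix $\mathcal L$ maps inputs $e_i$ to outputs $U_is_{i-1}+e_i$, where $s_i=A_is_{i-1}+\tilde V_ie_i$. Solving for the inputs gives $(\mathcal L^{-1})_{ij}=-U_i\tilde A_{i-1}\cdots\tilde A_{j+1}\tilde V_j$ for $i>j$. Expanding $\mathcal L^{-T}\Delta^{-1}\mathcal L^{-1}$ then gives (9).

For the reduction, write $X_{>i,\le i}=\mathcal O_i\mathcal R_i$, where $\mathcal R_i=[A_i\mathcal R_{i-1},V_i]$ and $\mathcal O_{i-1}=[U_i;\mathcal O_iA_i]$. Each step only moves a factor across a link, so $X$ is unchanged. The forward sweep gives every $\mathcal R_i$ full row rank. The backward sweep gives every $\mathcal O_i$ full column rank, and it multiplies each $\mathcal R_i$ on the left by a matrix of full row rank. The final order $r_i$ thus equals $\operatorname{rank}X_{>i,\le i}$.

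## APPENDIX B. PROOF OF THE LOWER BOUND IN THEOREM 1

The entries of $P^*$ and of the Kalman gain are rational functions of the covariances. They have no poles where $R\succ0$ and the other covariances are positive semidefinite. A rational function that is nonzero at one point is nonzero almost everywhere. It therefore suffices to find one such point at which $\rho\ge\kappa$. As before, we ignore the tracks with $\alpha_n\ge K$ and set $\omega_n=K$ for the active tracks.

*1) A special choice of covariances.* Choose a trajectory $e(k+1)=F(k)e(k)$ with $H(k)e(k)\ne0$ for $1\le k\le K$. This excludes only finitely many proper subspaces for $e(0)$. Next choose $R\succ0$ with $G(k)^TR^{-1}H(k)e(k)\ne0$ for these $k$. This excludes only finitely many proper subspaces for $R^{-1}$.

Put $h_k=R^{-1/2}H(k)e(k)$. Its orthogonal projection $\bar h_k$ on the range of $R^{-1/2}G(k)$ is nonzero. Take zero prior means and

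$$Q=0,\qquad \Pi_n=\pi_n\,e(\alpha_n)e(\alpha_n)^T,\qquad Q_b=P_b(0)=qI,$$

with $\pi_n,q>0$. Then $x_n(k)=\xi_ne(k)$ with independent $\xi_n\sim\mathcal N(0,\pi_n)$.

The whitened data up to scan $K$ are $\tilde z=C_1\xi+C_2\mathbf b+\tilde w$. The bias path $\mathbf b$ has covariance $q\Sigma_b$ with $\Sigma_b\succ0$. Define

$$\Omega_q=(I+qC_2\Sigma_bC_2^T)^{-1},\qquad J_q=\operatorname{diag}(1/\pi_n)+C_1^T\Omega_qC_1.$$

The posterior of $\xi$ has covariance $J_q^{-1}$ and mean $J_q^{-1}C_1^T\Omega_q\tilde z$.

As $q\to\infty$, $\Omega_q$ tends to the orthogonal projector onto $(\operatorname{range}C_2)^\perp$. Let $N_k$ be the number of tracks active at scan $k$, and let $\mathbf 1_k$ be their indicator vector. At that scan, the range of $C_2$ consists of $N_k$ equal copies of a vector in the range of $R^{-1/2}G(k)$. Hence $J_q$ tends to

$$J=D-\sum_{k=1}^K\theta_k\mathbf 1_k\mathbf 1_k^T\succ0. \tag{13}$$

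Here $D$ is diagonal with $D_{nn}=1/\pi_n+\sum_{\alpha_n<k\le\omega_n}\|h_k\|^2$, and $\theta_k=\|\bar h_k\|^2/N_k>0$. If $N_k=0$, we put $\theta_k=1$.

*2) Reduction to a Laplacian.* For $u=(u_0,\dots,u_{K-1})$, set $u_K=0$ and define

$$(\partial u)_k=u_{k-1}-u_k,\qquad (Eu)_n=u_{\alpha_n}-u_{\omega_n}.$$

Then $[\mathbf 1_1,\dots,\mathbf 1_K]=E\partial^{-1}$. With $\Theta=\operatorname{diag}(\theta_k)$, the matrix inversion lemma gives

$$J^{-1}=D^{-1}+D^{-1}EL^{-1}E^TD^{-1},\qquad L=\partial^T\Theta^{-1}\partial-E^TD^{-1}E. \tag{14}$$

The matrix $L$ is nonsingular because $J$ is.

Extend $\mathcal T_K$ by the vertex $K$, the time edge $\{K-1,K\}$, and a chord $\{\alpha_n,K\}$ for each active track. Then $L$ is the weighted Laplacian of this graph with row and column $K$ deleted. The time edges have the positive weights $1/\theta_k$. The chords have the weights $\gamma_n=-1/D_{nn}$, which vary independently over open intervals as the $\pi_n$ vary. For distinct active tracks $m$ and $n$, (14) reads $(J^{-1})_{mn}=\gamma_m\gamma_n(L^{-1})_{\alpha_m\alpha_n}$.

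*3) A nonzero minor.* Take $\kappa$ disjoint paths in $\mathcal T_K$ from a set $\mathcal U$ of $\kappa$ start times of $\mathcal A$ to a set $\mathcal V$ of $\kappa$ start times of $\mathcal A'$. Call any such system of paths from $\mathcal U$ to $\mathcal V$ a *linkage*. We show that the minor of $L^{-1}$ with rows $\mathcal U$ and columns $\mathcal V$ is not identically zero.

By Jacobi's identity, this minor times $\det L$ equals, up to sign, the complementary minor of $L$. The all minors matrix tree theorem [15] expresses the latter as a signed sum, over spanning forests of the extended graph, of the products of their edge weights. The forests are those with $\kappa+1$ trees, each containing exactly one vertex of $\mathcal U\cup\{K\}$ and exactly one vertex of $\mathcal V\cup\{K\}$. The sign depends only on the induced bijection from $\mathcal U$ to $\mathcal V$. Each such forest contains a linkage.

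Choose a linkage whose chord set $\mathcal C$ is minimal under inclusion. A forest contributing to the monomial $\prod_{n\in\mathcal C}\gamma_n$ has the chord set $\mathcal C$. By minimality, its linkage uses all of $\mathcal C$.

All linkages have the same odd-degree vertices, namely the symmetric difference of $\mathcal U$ and $\mathcal V$. Two linkages with the same chords thus differ by a subgraph of the time axis in which every degree is even. Such a subgraph has no edges. All contributing forests therefore contain the same linkage and have the same sign.

At least one forest contributes, because the remaining vertices can be attached to the linkage or to $K$ by time edges. The time edges have positive weights, so the coefficient of the monomial is nonzero. For suitable $\pi_n$ and large $q$, we conclude that $\rho\ge\kappa$. ∎

## APPENDIX C. PROOF OF THE LOWER BOUND IN THEOREM 3

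*1) A dimension argument.* Suppose that the registers determine a rational function of some past inputs, the other inputs being fixed. Suppose also that its Jacobian has rank at least $\nu$ at some point. Then $\mu\ge\nu$.

Indeed, the rank condition holds on a dense open set. A continuous or semialgebraic register map is continuous on a dense open set. The intersection of these sets contains a $\nu$-dimensional ball on which the rational function is injective. On this ball the register map is continuous and injective, and invariance of domain gives $\mu\ge\nu$.

For example, let $N$ tracks start at time 0 and end at time 1. This schedule lies in both families. For fixed measurements, the estimate is affine in the initial means. Its linear part is $P^*_{xx}(P^-_{xx})^{-1}\operatorname{diag}(F(0),\dots,F(0))$, where $xx$ denotes the block of the tracks. This matrix is nonsingular, so $\mu\ge N$. This proves the bound when $\sigma\le9$.

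*2) The schedule.* Fix integers $W\ge10$ and $1\le m\le(W-2)/8$. An *episode* consists of $(m+1)W$ consecutive times, at each of which one track starts. Its first $mW$ tracks have duration $W$. Its last $W$ tracks remain active at the final scan $K$. Concatenate $n_e$ episodes from time 0, and let $K=n_e(m+1)W$. We prove that, for almost all $Q,Q_b,R,P_b(0)$,

$$\mu\ge\nu_0-1,\qquad \nu_0=n_e\,m\,(W-4m-2). \tag{15}$$

Use the special covariances of Appendix B, and fix a base point $(\pi_n)$. In an episode, label the time with offset $(m-a)W+c-1$ as $(a,c)$, for $0\le a\le m$ and $1\le c\le W$. Row $a=0$ consists of start times of active tracks, and we call its vertices *terminals*. Time edges join $(a,c)$ to $(a,c+1)$, and chords join $(a,c)$ to $(a+1,c)$. Every other edge joins two vertices in the columns $1$ and $W$, or joins a terminal to $K$. All weights are nonzero.

*3) Harmonic functions supported on triangles.* Let $2\le i\le W-1-2m$. We construct a vector $u^i$ such that $Lu^i$ vanishes off the terminals. It will be supported in the triangle

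$$\mathcal D_i=\{(a,c):\ i+a\le c\le i+2m-a\},$$

and it will be nonzero at every vertex of the two slanted sides.

Take as unknowns the values at $(0,c)$ for $i\le c\le i+2m$, and at $(a,c)$ for $a\ge1$ and $i<c<i+2m$. Set all other values to zero. The only nontrivial equations are those at $(a,c)$ with $a\ge1$ and $i\le c\le i+2m$. There are $m(2m+1)$ equations and $m(2m+1)+1$ unknowns, so a nonzero solution $u^i$ exists.

Let $\lambda$ be the least value of $c-a$ on its support. Suppose that one of two consecutive vertices $(a,c)$ and $(a+1,c+1)$ on the diagonal $c-a=\lambda$ is in the support. In the equation at $(a+1,c)$, all other terms vanish by the minimality of $\lambda$. Hence both vertices are in the support. It follows that the whole diagonal from $(0,\lambda)$ to $(m,\lambda+m)$ is in the support.

In the same way, if $\lambda'$ is the largest value of $c+a$ on the support, the whole diagonal $c+a=\lambda'$ is in the support. Row 0 gives $i\le\lambda$ and $\lambda'\le i+2m$. The vertex $(m,\lambda+m)$ gives $\lambda+2m\le\lambda'$. Thus $\lambda=i$ and $\lambda'=i+2m$, as required.

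*4) A triangular Jacobian.* In each episode, consider the pairs $(a,c)$ with $0\le a<m$ and $2m+2\le c\le W-1-2m$. There are $\nu_0$ such pairs in total. For each pair, put $u=u^{c-a}$ and $u'=u^{c+a-2m}$. Freeze the vectors $f=Lu$ and $f'=Lu'$ at the base point, and define $\chi_{a,c}=f^TL^{-1}f'$.

Vary only the $\pi_n$ of the ended tracks. Since $f$ and $f'$ are supported on terminals, (14) shows that $\chi_{a,c}$ is a fixed affine function of the active block of $J^{-1}$. Let $\gamma_{a',c'}$ be the weight of the chord from $(a',c')$ to $(a'+1,c')$. At the base point,

$$\frac{\partial\chi_{a,c}}{\partial\gamma_{a',c'}}=-\big[u(a',c')-u(a'+1,c')\big]\big[u'(a',c')-u'(a'+1,c')\big]. \tag{16}$$

A triangle that contains $(a'+1,c')$ also contains $(a',c')$. Thus (16) vanishes unless $(a',c')$ lies in both triangles. This requires the same episode and $|c'-c|\le a-a'$.

The vertex $(a,c)$ lies on a slanted side of both triangles, and $(a+1,c)$ lies in neither. So (16) is nonzero for $(a',c')=(a,c)$. When the pairs are ordered by $a$, the derivatives form a nonsingular triangular matrix. Since $d\gamma_n/d\pi_n\ne0$, the active block of $J^{-1}$ has Jacobian rank at least $\nu_0$ with respect to $(\pi_n)$.

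*5) From the covariance to the registers.* The output at scan $K$ is affine in $z(K)$. Its linear part, which consists of the track rows of the gain, is determined by the registers just before that scan.

Consider whitened measurements $\tilde z_n(K)=\zeta_nh_K$ with $\sum_n\zeta_n=0$, and zero earlier measurements. This data vector is orthogonal to the range of $C_2$. In the limit $q\to\infty$, it gives $\hat\xi=\|h_K\|^2J^{-1}\zeta$, where $\zeta$ is padded with zeros. The action of the active block of $J^{-1}$ on vectors of zero sum is therefore a linear function of the limiting gain.

The symmetric matrices that annihilate all vectors of zero sum form a one-dimensional space. Hence the limiting gain has Jacobian rank at least $\nu_0-1$. The same holds for large $q$, since $\Omega_q$ does not depend on $(\pi_n)$ and the derivatives converge.

By the chain rule, some minor of order $\nu_0-1$ of the Jacobian of the gain with respect to $(\Pi_n)$ is a nonzero rational function of all the covariances. For almost all $Q,Q_b,R,P_b(0)$, it remains a nonzero function of $(\Pi_n)$. Step 1 now gives (15). There are countably many schedules of this form, so one exceptional null set serves for all of them.

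*6) Choice of parameters.* Let $\sigma\ge10$, and note that $W-4m-2\ge(W-2)/2$. The schedule of Step 2 has depth $W-1$ and at most $n_eW$ active tracks.

For the family of depth $d$, let the last $W$ tracks of each episode never end. Take

$$W=d+1,\qquad n_e=\lfloor N/W\rfloor,\qquad m=\lfloor(W-2)/8\rfloor.$$

For the family with $g$ generations, give the last $W$ tracks the duration $W$ as well. Take

$$W=N,\qquad n_e=1,\qquad m=\min\{g-1,\lfloor(N-2)/8\rfloor\}.$$

In both cases, (15) gives $\mu=\Omega(N\sigma)$. ∎
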